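# ON A SHORT PROOF OF THE LARGE DEVIATIONS BOUNDS FOR SEQUENTIAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\overline X_n$ be the average of $n$ outcomes drawn from finitely many real-valued populations by an adaptive allocation rule. Burnetas & Katehakis (1996) obtained large deviations upper and lower bounds for $\overline X_n$, with rate functions $I$ and $J$ that do not depend on the rule. We derive both bounds from one induction, applied to $e^{\theta s}$ for the upper bound and to $e^{-as^2}$ for the lower bound. The proof uses no change of measure, no law of large numbers and no moment assumption. It also replaces $J$ by $K=\max_k I_k\le J$, where $I_k$ is the Cramér transform of population $k$. This is the smallest rate function for which the lower bound holds under every rule.

**1. INTRODUCTION.** Suppose that at each time $t=1,2,\ldots$ one of $r$ populations is chosen, in a way that may depend on everything seen so far, and a fresh outcome $X_t$ is drawn from it. Put $S_n=X_1+\cdots+X_n$ and $\overline X_n=S_n/n$. Burnetas & Katehakis (1996, Theorem 2.3) bounded the exponential decay of the distribution of $\overline X_n$ from both sides, for every allocation rule, when the moment generating functions are finite near the origin.

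Most of their work goes into the lower bound. They tilt each population to a common mean $z$ and restrict the sign of each population's subtotal. They then control the likelihood ratio by a linear program, and apply a law of large numbers together with a result on random walks that stay nonnegative. This is carried out for $z$ above all the means, and three other ranges of $z$ call for modifications. The change of measure can be streamlined by methods now standard for bandit problems (cf. Lai & Robbins (1985), Garivier, Ménard & Stoltz (2019)). That route still requires the tilted populations, a second measure on the histories, and a law of large numbers under that measure.

For $r=1$ the result is Cramér's theorem. Cerf & Petit (2011) prove its half-line form without tilting, by convex duality and subadditivity over i.i.d. blocks. For $r=2$, under an ordering condition on the moment generating functions, Chen, Feng & Zhang (2022) prove a large deviations principle for the supremum of the probabilities over all rules. A lower bound for that supremum does not bound the probabilities under a given rule.

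The proof in this paper rests on the identity
$$e^{-a(s+\xi)^2}=e^{-as^2}\,e^{\theta\xi-a\xi^2},\qquad \theta=-2as.$$
Take for $s$ the current value of $S_n-nz$, and for $\xi$ its next increment. We have no control over $\theta$, but we need none, because the Cramér transform is defined by an extremum over all $\theta$. For small $a$, each step therefore multiplies the expectation of $e^{-a(S_n-nz)^2}$ by at least a factor close to $e^{-K(z)}$, whichever population is chosen. Histories with $|\overline X_n-z|\ge\delta$ contribute at most $e^{-a\delta^2n^2}$ to this expectation, which is negligible.

Several ingredients are known. The upper bound is the argument of Chernoff (1952), as it is in Burnetas & Katehakis (1996), and our Lemma 2.3 is their Lemma 2.4 with a general function in place of the exponential. Peaked test functions yield the lower bound in Bryc's inverse to Varadhan's lemma (cf. Dembo & Zeitouni (1993)). Our Lemma 2.4 is a smooth form of the truncation step in that book's proof of Cramér's theorem. A quadratic term in the exponent also defines the Gaussian ensemble of statistical mechanics (cf. Costeniuc, Ellis, Touchette & Turkington (2005)). The step we have not seen elsewhere is the use of the one-step inequality (2.8) in place of the change of measure. The proof relies on no result from these works.

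**2. PROOF OF THE LARGE DEVIATIONS BOUNDS.** Let $F_1,\ldots,F_r$ be probability distributions on $\mathbb R$, and let $Y_k$ have distribution $F_k$. Write $H_n$ for the record of the first $n$ selections and outcomes, and put $S_0=0$. At time $n$ an adaptive rule $\pi$ selects population $k$ with probability $\pi_n(k|H_{n-1})$. Hence the conditional distribution of $X_n$ given $H_{n-1}$ is $\sum_k\pi_n(k|H_{n-1})F_k$, and this is the only property of the model that we use. We write $E^\pi$ for expectation under $\pi$, and $P_n^\pi$ for the distribution of $\overline X_n$.

With $c_k(\theta)=\log E[e^{\theta Y_k}]\in(-\infty,\infty]$ and $\overline c(\theta)=\max_k c_k(\theta)$, define
$$I(z)=\sup_{\theta\in\mathbb R}\,(\theta z-\overline c(\theta)),\qquad I_k(z)=\sup_{\theta\in\mathbb R}\,(\theta z-c_k(\theta)),\qquad K(z)=\max_k I_k(z). \tag{2.1}$$
These functions take values in $[0,\infty]$, since $c_k(0)=0$.

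The lower bound of Burnetas & Katehakis is stated in terms of solutions $\theta_k(z)$ of $c_k'(\theta)=z$. With the cases $z\ge0$ and $z\le0$ of their definition merged, their rate function is
$$J(z)=\max_k\,\big(\theta_k(z)\,z\big)-\min_k\,c_k(\theta_k(z)). \tag{2.2}$$
Where some $\theta_k(z)$ does not exist we set $J(z)=\infty$. Any other convention that preserves their inequality $\max_k I_k\le J$ would serve equally well. That inequality is all we need to know about $J$, and we include its proof.

**Lemma 2.1** *$K(z)\le J(z)$ for all $z$.*

**Proof.** We may assume that every $\theta_k(z)$ exists. By Hölder's inequality $c_k$ is convex, so the stationary point $\theta_k(z)$ maximizes $\theta z-c_k(\theta)$. Thus $I_k(z)=\theta_k(z)z-c_k(\theta_k(z))\le J(z)$ for each $k$. □

**Example 1.** The inequality can be strict. For two normal populations with unit variance and means $\mu_1=0$, $\mu_2=1$, we have $\theta_k(z)=z-\mu_k$ and $c_k(\theta_k(z))=(z^2-\mu_k^2)/2$. For $z\ge1/2$ this gives $K(z)=z^2/2$ and $J(z)=(z^2+1)/2$.

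We now prove the main result. The two lemmas it uses are proved directly after it.

**Theorem 2.2** *Let $F_1,\ldots,F_r$ be any probability distributions on $\mathbb R$, and let $\pi$ be any adaptive allocation rule.*

1. *If $C\subset\mathbb R$ is closed, then*
$$\limsup_{n\to\infty}\frac1n\log P_n^\pi(C)\le-\inf_{x\in C}I(x). \tag{2.3}$$

2. *If $O\subset\mathbb R$ is open, then*
$$\liminf_{n\to\infty}\frac1n\log P_n^\pi(O)\ge-\inf_{x\in O}K(x)\ge-\inf_{x\in O}J(x). \tag{2.4}$$

**Proof.** For part 1 we may assume that $\inf_C I>0$. Fix $0<\alpha<\inf_C I$. By the definition of $I$, the set $C$ is covered by the sets
$$L_\theta=\{x:\theta x-\overline c(\theta)>\alpha\},\qquad \theta\ne0,\quad \overline c(\theta)<\infty.$$
Lemma 2.3, with $z=0$, $f(s)=e^{\theta s}$ and $\rho=e^{\overline c(\theta)}$, gives $E^\pi[e^{\theta S_n}]\le e^{n\overline c(\theta)}$. By Markov's inequality,
$$P_n^\pi(L_\theta)\le e^{-n\alpha}. \tag{2.5}$$
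The sets $L_\theta$ with $\theta>0$, if there are any, are nested open half-lines. Their union is the limit of an increasing sequence of them, so it also has probability at most $e^{-n\alpha}$. The same holds for $\theta<0$. Hence $P_n^\pi(C)\le2e^{-n\alpha}$, and (2.3) follows on letting $\alpha\uparrow\inf_C I$.

For part 2, fix $z\in O$ with $K(z)<\infty$; if there is no such point, the first inequality in (2.4) is trivial. Choose $\delta>0$ with $(z-\delta,z+\delta)\subset O$, let $0<\rho<e^{-K(z)}$, and put $\xi_k=Y_k-z$. By the definition of $I_k$,
$$\inf_{\theta\in\mathbb R}E[e^{\theta\xi_k}]=e^{-I_k(z)}>\rho,\qquad k=1,\ldots,r. \tag{2.6}$$
Since there are finitely many populations, Lemma 2.4 provides a single $a>0$ such that
$$E[e^{\theta\xi_k-a\xi_k^2}]\ge\rho\qquad\text{for all }\theta\in\mathbb R\text{ and all }k. \tag{2.7}$$
Let $f(s)=e^{-as^2}$. Taking $\theta=-2as$ in (2.7), we obtain for all $s$ and $k$
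$$E[f(s+\xi_k)]=f(s)\,E[e^{-2as\xi_k-a\xi_k^2}]\ge\rho f(s). \tag{2.8}$$
Now apply Lemma 2.3. Since $f\le1$, and $|S_n-nz|\ge n\delta$ whenever $\overline X_n\notin O$,
$$\rho^n\le E^\pi\big[e^{-a(S_n-nz)^2}\big]\le P_n^\pi(O)+e^{-a\delta^2n^2}. \tag{2.9}$$
For large $n$ the last term is at most $\rho^n/2$, so $\liminf_n\frac1n\log P_n^\pi(O)\ge\log\rho$. Letting $\rho\uparrow e^{-K(z)}$ and taking the supremum over $z$ gives the first inequality in (2.4). The second is Lemma 2.1. □

**Lemma 2.3** *Let $z\in\mathbb R$, let $0<\rho<\infty$, and let $f:\mathbb R\to[0,\infty)$ be a Borel function with $E[f(s+Y_k-z)]\ge\rho f(s)$ for all $s$ and $k$. Then $E^\pi[f(S_n-nz)]\ge\rho^nf(0)$ for all $\pi$ and $n$. The same holds with both inequalities reversed.*

**Proof.** Put $Z_n=S_n-nz$. Since $Z_{n-1}$ is determined by $H_{n-1}$,
$$E^\pi[f(Z_n)\mid H_{n-1}]=\sum_{k=1}^r\pi_n(k|H_{n-1})\int f(Z_{n-1}+y-z)\,dF_k(y)\ \ge\ \rho f(Z_{n-1}).$$
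Take expectations and use induction, starting from $Z_0=0$. The reversed case is identical. □

**Lemma 2.4** *Let $\xi$ be a real random variable and let $0<\rho<\inf_{\theta\in\mathbb R}E[e^{\theta\xi}]$. Then for all sufficiently small $a>0$,*
$$E[e^{\theta\xi-a\xi^2}]\ge\rho\qquad\text{for every }\theta\in\mathbb R.$$

**Proof.** Otherwise there are $a_j\downarrow0$ and $\theta_j\in\mathbb R$ with $E[e^{\theta_j\xi-a_j\xi^2}]<\rho$. Passing to a subsequence, and changing the signs of $\xi$ and all $\theta_j$ if necessary, we may assume that $\theta_j\to\theta\in(-\infty,\infty]$.

If $\theta$ is finite, Fatou's lemma gives $E[e^{\theta\xi}]\le\rho$, contrary to the hypothesis.

If $\theta=\infty$, the integrand tends to $\infty$ on $\{\xi>0\}$ and equals $1$ on $\{\xi=0\}$. Fatou's lemma then gives $P[\xi>0]=0$ and $P[\xi=0]\le\rho$. By bounded convergence $E[e^{t\xi}]\to P[\xi=0]\le\rho$ as $t\to\infty$, again contrary to the hypothesis. □

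**Remark.** The function $K$ in (2.4) cannot be lowered at any point. Suppose that the lower bound holds with a rate function $R:\mathbb R\to[0,\infty]$, for all rules and all open sets. Apply it to the rule that always samples population $k$, and compare with part 1 of the theorem for that population alone. For all $z$ and all $\delta>0$ this gives
$$R(z)\ge\inf_{|x-z|<\delta}R(x)\ge\inf_{|x-z|\le\delta}I_k(x).$$
As a supremum of affine functions, $I_k$ is lower semicontinuous, so the right side tends to $I_k(z)$ as $\delta\downarrow0$. Since $k$ is arbitrary, $R\ge K$.
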